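\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{assump}{Assumption}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{m}}
\newcommand{\be}{\bm{\varepsilon}}

\begin{document}

\title{A Short Proof of Asymptotic Normality for Personalized Dose Finding via Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The response to a dose may depend on the covariates only through a few linear combinations. Zhou, Zhu and Zeng estimate these combinations by kernel least squares, which they call pseudo-direct learning, and state that the estimator is root-$n$ asymptotically normal. We give a short, self-contained proof. The uniform approximation of the criterion that yields consistency also yields convergence of its Hessian, by interpolation, so no second derivative of a kernel estimator is ever computed. The score is handled by one variance bound, applied twice. The theorem is false as printed, so we prove a corrected version. It holds for every structural dimension and every bandwidth in the corrected range, under additional regularity conditions and with a vanishing constant added to the kernel. We also show that the companion normality theorem for direct learning has contradictory hypotheses, and that it fails for every estimator once its sign condition is corrected.
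\end{abstract}

\noindent{\bf keywords}
Individualized Dose Rule; Dimension Reduction; Multiple-Index Model; Semiparametric Least Squares; Interpolation Inequality.

\section{Introduction}\label{sec:intro}

An individualized dose rule assigns a dose to each patient according to that patient's covariates. One can learn such a rule by modeling the outcome \citep{qian2011} or by maximizing an estimate of its value \citep{chen2016}, but nonparametric versions of both approaches deteriorate as covariates are added. \citet{zhou2021} therefore reduce the covariates to a few linear combinations. Their principal theoretical results concern the asymptotic normality of the estimated coefficients: Theorem 4.1 for pseudo-direct learning and Theorem 4.3 for direct learning with sample splitting.

Pseudo-direct learning is a form of semiparametric least squares, whose limit theory goes back to \citet{ichimura1991}, \citet{ichimura1993} and \citet{hardle1993}. The usual proof has three parts. It approximates the criterion to obtain consistency, finds uniform limits for two derivatives of the kernel estimator to handle the Hessian, and linearizes the kernel ratios to handle the score. Later treatments use $U$-processes \citep{delecroix2006} or entropy bounds for classes of smooth functions \citep{ichimura2010}. Versions for dimension reduction appear in \citet{huangchiang2017} and \citet{huangchan2017}. The recent work of \citet{teng2026} and \citet{xu2026} on related index estimators also tracks the kernel estimator through its second derivative.

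In this paper we remove the second part and shorten the third. With bandwidth $h$, the approximation needed for consistency puts the criterion within $O(h^3)$ of a quadratic on a ball of radius $h$. Each differentiation of the criterion costs at most a factor $h^{-1}$. These two facts force the Hessian to converge, by an interpolation argument of the classical Landau--Kolmogorov type \citep{landau1913}. For the score we keep the smoother as a matrix and condition on the variables that determine it, so the kernel ratios need no linear expansion. This second device is not new. It comes from partially linear models \citep{robinson1988,speckman1988}, and related conditioning arguments for index models are in \citet{hardle1993} and \citet{xu2026}. Beyond elementary probability, the proof quotes only Bernstein's inequality.

We take Theorem 4.1 of \citet{zhou2021} as the main theorem, because Proposition \ref{prop:direct} below shows that their Theorem 4.3 is vacuous as printed and false after the natural correction. Theorem 4.1 itself needs repair, and Remarks \ref{rmk:repair} and \ref{rmk:added} list the changes. Numbering refers to the arXiv version that includes sample splitting. Its proofs are in a journal supplement that we have not seen, so our comparison is with the methods described above.

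\section{Model and Estimator}\label{sec:method}

\subsection{The Dimensionality-Reduced Model}

We observe $n$ independent copies of $(X,A,R)$, where $X\in\mathbb{R}^p$ holds the covariates, $A\in[0,1]$ is the dose and $R$ is the outcome. For some $1\le d<p$, the model is
\begin{equation}\label{eq:model}
R=M(B_0^\T X,A)+\varepsilon,\qquad E(\varepsilon\mid X,A)=0,
\end{equation}
with an unknown function $M$ and an unknown $p\times d$ matrix $B_0$. As in \citet{ma2013} and \citet{zhou2021}, we normalize $B=(I_d,B_l^\T)^\T$. The parameter is $\theta=\text{vecl}(B)=\text{vec}(B_l)\in\Theta$, with true value $\theta_0$.

Let $\check X=(X_{d+1},\ldots,X_p)^\T$, $q=d+1$ and $U^\theta=(B^\T X,A)\in\mathbb{R}^q$. Write $\pi_\theta$ for the density of $U^\theta$, and for $u=(z,a)$ put
\[
M_\theta(u)=E(R\mid U^\theta=u),\qquad \mu_\theta(u)=E(\check X\mid U^\theta=u).
\]
At $\theta_0$ we drop the index and write $U,\pi,M,\mu$. The limit law is expressed through
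\[
D=\nabla_zM(U)\otimes\{\check X-\mu(U)\},\qquad \cI=E(DD^\T).
\]
Note that $E(D\mid U)=0$.

\subsection{The Pseudo-Direct Learning Estimator}

Given a univariate kernel $K$ and a bandwidth $h$, define
\begin{equation}\label{eq:kernel}
k(u)=\rho+h^{-q}\prod_{l=1}^qK(u_l/h),\qquad \rho=h^2n^{-1/2}.
\end{equation}
Put $k_{ij}=k(U_i^\theta-U_j^\theta)$ and $S_{ij}=k_{ij}/\sum_lk_{il}$. The estimator $\widehat\theta=\text{vecl}(\widehat B)$ is a measurable minimizer over $\Theta$ of
\begin{equation}\label{eq:psi}
\psi(\theta)=\frac1n\sum_{i=1}^n\Big(R_i-\sum_{j=1}^nS_{ij}R_j\Big)^2 .
\end{equation}
We will see that all denominators are positive with probability tending to one. Any convention may be used otherwise.

Setting $\rho=0$ gives the criterion of \citet{zhou2021}. The constant $\rho=o(n^{-1/2})$ protects the denominators where the design is sparse, as similar constants do in \citet{fan1993} and \citet{xu2026}. No observation is trimmed or left out, and the sample is not split.

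\section{Theoretical Properties}\label{sec:theory}

We first state the assumptions, which concern smoothness, identification and the kernel in that order. Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants that may change between occurrences but do not depend on $n$, $\theta$ or the observation.

\begin{assump}\label{a1}
The functions $\pi_\theta$, $M_\theta$ and $\mu_\theta$ have versions on $\mathbb{R}^q$ whose derivatives of orders $0,\ldots,\alpha$ are bounded and Lipschitz, uniformly in $\theta\in\Theta$, where $\alpha\ge2$ is an integer. The covariates are bounded, $E(e^{c|\varepsilon|}\mid X,A)\le C$, and
\begin{equation}\label{eq:flat}
\pi_\theta(v)\le C\{\pi_\theta(u)+|u-v|^{\alpha+1}\}\qquad\text{for all }u,v.
\end{equation}
\end{assump}

\begin{assump}\label{a2}
The matrix $\cI$ is nonsingular. The set $\Theta$ is compact with $\theta_0$ in its interior, and for $\theta\ne\theta_0$ the variable $M(U)$ is not almost surely equal to a function of $U^\theta$.
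\end{assump}

\begin{assump}\label{a3}
The kernel $K$ is a Schwartz function with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j\le\alpha$. The bandwidth satisfies $hn^{1/\{2(\alpha-1)\}}\to0$ and $n^{1/2}h^{d+3}/\log n\to\infty$.
\end{assump}

\begin{thm}\label{thm:main}
Under model \eqref{eq:model} and Assumptions \ref{a1}--\ref{a3},
\[
\sqrt n\{\text{vecl}(\widehat B)-\text{vecl}(B_0)\}=\frac1{\sqrt n}\sum_{i=1}^n\cI^{-1}D_i\varepsilon_i+o_p(1),
\]
which converges in distribution to $\mathcal N\{0,\ \cI^{-1}E(\varepsilon^2DD^\T)\,\cI^{-1}\}$.
\end{thm}

\begin{rmk}[Corrections to the printed statement]\label{rmk:repair}
\citet{zhou2021} print the last limit in Assumption \ref{a3} as $0$, which allows $h=n^{-3}$. Suppose that $A$ has a bounded density and that $K$ is supported on $[-1,1]$ with $K(0)\neq0$. With probability $1-O(n^{-1})$, no two doses are then within $h$ of each other. Their criterion vanishes identically and every $B$ minimizes it. A lower bound on $h$ is therefore necessary, and we read the limit as $\infty$.

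Their covariance is the one above with a vector $M^{[1]}$ in place of $D$. In its definition we read the derivative as one in $z$, read the divisor $M$ as the density, and condition on $A$ as well as on $B_0^\T X$. The last change has no effect when $A$ is independent of $X$. The product rule then gives $M^{[1]}=-D$, so the covariances agree.
\end{rmk}

\begin{rmk}[Added conditions]\label{rmk:added}
Besides the constant $\rho$, we have added the conditions on $K$, the bounds on $X$ and on the tails of $\varepsilon$, condition \eqref{eq:flat} and the second sentence of Assumption \ref{a2}. We also require smoothness in $a$ as well as in $z$. We do not need the printed smoothness condition on the conditional second moments of $\check X$.

Condition \eqref{eq:flat} replaces the customary assumption that the density is bounded away from zero on its support, which no continuous density on $\mathbb{R}^q$ satisfies. It holds if $\pi_\theta^{1/(\alpha+1)}$ is uniformly Lipschitz; see \citet{ray2017} for related flatness conditions.

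The identification condition follows from the others when $(X,A)$ has a density. Indeed, if $M(U)=M_\theta(U^\theta)$ almost surely, then the gradients in $x$ agree almost surely, so $B_0\nabla_zM(U)=B\nabla_zM_\theta(U^\theta)$. Comparing the two blocks gives $(B-B_0)\nabla_zM(U)=0$. Hence $(\theta-\theta_0)^\T D=0$ and $\theta=\theta_0$.
\end{rmk}

\begin{rmk}[An example]
Let $X$ and $A$ be independent with densities proportional to $(1-|x|^2)_+^{\alpha+1}$ and $\{a(1-a)\}_+^{\alpha+1}$. Let $M(z,a)=a|z|^2$ and let the errors be independent Gaussian. Then $\pi_\theta$ is proportional to
\[
\{1-z^\T(B^\T B)^{-1}z\}_+^{\alpha+1+(p-d)/2}\{a(1-a)\}_+^{\alpha+1}.
\]
By spherical symmetry, $M_\theta$ and $\mu_\theta$ are polynomials on its support, and Assumptions \ref{a1} and \ref{a2} hold for any compact $\Theta$ with $\theta_0$ in its interior. Assumption \ref{a3} holds with $\alpha\ge d+5$, $h=n^{-1/(2d+7)}$ and $K$ a suitable polynomial times a Gaussian density.
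\end{rmk}

We now turn to direct learning. Let $f_{\text{opt}}$ be the optimal rule and
\[
\eta_0(x,B)=E\{R\mid B^\T X=B^\T x,\ A=f_{\text{opt}}(B^\T x)\}.
\]
Theorem 4.3 of \citet{zhou2021} asserts a root-$n$ normal limit with covariance $\Sigma=V_0^{-1}\Omega_0V_0^{-1}$, where $V_0=E(\nabla^2_\theta\eta_0)$ and $\Omega_0=\text{var}(\nabla_\theta\eta_0)$ at $\theta_0$. It assumes that $\theta_0$ is an interior maximizer of $E\eta_0$, that $\eta_0$ has two bounded continuous derivatives in $\theta$, and that $V_0$ is positive definite. The first two assumptions make $V_0$ negative semidefinite, so no model satisfies all three. Changing the sign does not rescue the theorem.

\begin{prop}\label{prop:direct}
There is a family of models, indexed by $\theta_0\in(-1,1)$, that satisfies the identification and smoothness conditions of that theorem with $V_0<0$ and $\Sigma=0$. No estimator $\widetilde\theta$ satisfies $\sqrt n(\widetilde\theta-\theta_0)\to0$ in probability in all of these models.
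\end{prop}

\section{Discussion}\label{sec:diss}

Theorem \ref{thm:main} is a repaired statement, and we have not shown that all the additions in Remark \ref{rmk:added} are necessary. In particular, we do not prove the theorem for $\rho=0$ in general. The added constant serves only to give the lower bound $\widehat w_i\ge cw_i$ in \eqref{eq:den}. The proof applies to the unmodified kernel whenever that bound holds uniformly with probability tending to one, keeping $\rho$ in the definitions of $w_i$ and $\bar k$ below. The plain Gaussian kernel and the bandwidth of order $n^{-1/(d+4)}$ used numerically by \citet{zhou2021} fall outside Assumption \ref{a3}. We do not treat their Theorems 4.2 and 4.4, on the consistency and the value of direct learning.

For a uniformly randomized dose, Assumption \ref{a1} can hold only on $\mathbb{R}^d\times[0,1]$. This case is covered if the dose factor in \eqref{eq:kernel} is a boundary kernel \citep{gasser1979}. By this we mean a uniformly bounded family of kernels on $[-1,1]$ whose member at dose $a$ has the moments of Assumption \ref{a3} over $\{t:a-ht\in[0,1]\}$. The dose factor is never differentiated, so the proof is the same, with integrals taken over $\mathbb{R}^d\times[0,1]$.

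\section{Proofs}\label{sec:proofs}

Write $\delta=\theta-\theta_0$. Since $d\ge1$, Assumption \ref{a3} gives
\begin{equation}\label{eq:rates}
h^{\alpha+1}=o(\rho),\qquad \frac{\log n}{nh^q}=o(\rho),\qquad \rho^{1/2}=o(h^3),
\end{equation}
and $h$ is eventually smaller than a negative power of $n$. We take $n$ large throughout.

\subsection{The population criterion}

Let $\|\cdot\|$ be the $L_2$ norm of a random variable, and let $L(\theta)=\|M(U)-M_\theta(U^\theta)\|$.

\begin{lem}\label{lem:pop}
On $\Theta$, the function $L$ is Lipschitz, $L(\theta)^2=\delta^\T\cI\delta+O(|\delta|^3)$, and $L(\theta)^2\ge c|\delta|^2$.
\end{lem}

\begin{proof}
Since $M_\theta(U^\theta)=E\{M(U)\mid U^\theta\}$ and conditional expectation minimizes $L_2$ distance,
\[
L(\theta')\le\|M(U)-M_\theta(U^{\theta'})\|\le L(\theta)+C|\theta-\theta'|.
\]
The same argument, with $\mu_\theta$ substituted for $\mu_{\theta'}$, shows that
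\[
N_\lambda(\theta)=\big\|\lambda^\T[\nabla_zM(U^\theta)\otimes\{\check X-\mu_\theta(U^\theta)\}]\big\|
\]
is Lipschitz in $\theta$ with constant $C|\lambda|$, for each vector $\lambda$. By Taylor's formula,
\[
M(U)=M(U^\theta)-\delta^\T\{\nabla_zM(U^\theta)\otimes\check X\}+O(|\delta|^2).
\]
Subtracting the conditional expectation given $U^\theta$, we obtain
\[
L(\theta)=N_\delta(\theta)+O(|\delta|^2)=N_\delta(\theta_0)+O(|\delta|^2).
\]
As $N_\delta(\theta_0)^2=\delta^\T\cI\delta$, this proves the expansion, and with it the lower bound near $\theta_0$. Elsewhere the lower bound follows from continuity, compactness and identification.
\end{proof}

\subsection{The kernel smoother}

Let $\bR$, $\bM$ and $\be$ be the $n$-vectors with entries $R_i$, $m_i=M(U_i)$ and $\varepsilon_i$, and let $\widehat\sigma^2=|\be|^2/n$. Fix one coordinate of $\theta$. A dot denotes the derivative in that coordinate, and $\bD$ is the $n$-vector formed by the same coordinate of $D_1,\ldots,D_n$.

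\begin{lem}\label{lem:kernel}
The following hold with probability tending to one.
\begin{enumerate}
\item[(a)] The criterion $\psi$ is smooth near $\Theta$, and $|\nabla^8\psi|\le Ch^{-8}\log^2n$ on $\Theta$.
\item[(b)] $|\psi(\theta)-\widehat\sigma^2-L(\theta)^2|\le C\rho^{1/2}$ on $\Theta$.
\item[(c)] At $\theta_0$, $|S\bR-\bM|^2+h^2|\dot S\bR-\bD|^2\le Cn\rho$, and likewise with $\bR$ replaced by $\bM$.
\item[(d)] At $\theta_0$, both $T=S$ and $T=h\dot S$ satisfy $\sum_i|T_{ii}|+\sum_{i,j}T_{ij}^2\le Cn\rho$.
\end{enumerate}
\end{lem}

We use Bernstein's inequality \citep[Theorem 2.10]{boucheron2013}: if $E|Y|^r\le r!\,vb^{r-2}/2$ for all integers $r\ge2$, then the mean $\bar Y$ of $n$ independent copies satisfies $|\bar Y-EY|\le(2vx/n)^{1/2}+bx/n$ with probability at least $1-2e^{-x}$. Suppose that
\[
|Y|\le G(X,A)(1+|\varepsilon|),\qquad 0\le G\le b,\qquad EG\le w,\qquad b\log n\le nw.
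\]
Then $E|Y|^r\le C^rr!\,b^{r-1}w$ by Assumption \ref{a1}. Hence, for any fixed $\kappa$,
\begin{equation}\label{eq:bern}
|\bar Y-EY|\le C_\kappa(bw\log n/n)^{1/2}\quad\text{with probability at least }1-2n^{-\kappa}.
\end{equation}
A union bound lets us use \eqref{eq:bern} for polynomially many averages at once.

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
We may assume that $\max_i|\varepsilon_i|\le C\log n$ and $\widehat\sigma^2\le C$. Cover $\Theta$ by polynomially many open balls of radius $n^{-2}$, whose centers lie in $\Theta$ and include $\theta_0$. In Steps 1 and 2, $\theta$ is one of these centers.

\smallskip
\emph{Step 1: four kernel averages.} Put $w_i=\pi_\theta(U_i^\theta)+\rho$ and
\[
\bar k(u)=\rho+h^{-q}(1+|u|/h)^{-q-\alpha-2},\qquad \bar k_{ij}=\bar k(U_i^\theta-U_j^\theta).
\]
Because $K$ is a Schwartz function and $X$ is bounded, at every parameter value
\begin{equation}\label{eq:env}
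|\nabla_\theta^rk_{ij}|\le Ch^{-r}\bar k_{ij}\quad(0\le r\le8),\qquad \bar k_{ij}\le Ch^{-q}.
\end{equation}
Let $E_i$ denote expectation given the $i$th observation. For $j\ne i$ we claim:
\[
\begin{array}{l|l}
g_{ij}&E_i\,g_{ij}\\ \hline
\rule{0pt}{13pt}\bar k_{ij}&O(w_i)\\[2pt]
k_{ij}&w_i+o(\rho)\\[2pt]
k_{ij}\{R_j-M_\theta(U_i^\theta)\}&O(\rho)\\[2pt]
h\dot k_{ij}(R_j-m_i),\ \text{at }\theta_0\quad&h\,\pi(U_i)\bD_i+o(\rho).
\end{array}
\]
The first row follows by integrating \eqref{eq:flat} against $\bar k-\rho$ and using \eqref{eq:rates}. For the next two, put $u=U_i^\theta$ and take $\phi=\pi_\theta$ or $\phi=\{M_\theta-M_\theta(u)\}\pi_\theta$. Taylor's formula and the moment conditions on $K$ give
\[
\int k(u-v)\phi(v)\,dv=\phi(u)+\rho\int\phi+O(h^{\alpha+1}).
\]
For the last row, let the chosen coordinate be the coefficient of the covariate $W$ in the index $z_l$, and let $\nu(v)=E(W\mid U=v)$. Then $\dot k_{ij}=\partial_lk(U_i-U_j)(W_i-W_j)$. Take $\phi=(W_i-\nu)(M-m_i)\pi$. By \eqref{eq:model}, integration by parts and Taylor's formula,
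\[
E_i\{\dot k_{ij}(R_j-m_i)\}=\int\partial_lk(u-v)\phi(v)\,dv=\partial_l\phi(u)+O(h^\alpha).
\]
Here $\partial_l\phi(u)=\pi(U_i)\bD_i$, because $M(u)=m_i$. This proves the claim.

In each row $|g_{ij}|\le C\bar k_{ij}(1+|\varepsilon_j|)$. Apply \eqref{eq:bern} to the terms $j\ne i$, given the $i$th observation, with $b=Ch^{-q}$ and $w=Cw_i$. Restoring the term $j=i$ changes the average by $O\{\log n/(nh^q)\}$. By \eqref{eq:rates}, each average $n^{-1}\sum_jg_{ij}$ therefore differs from its tabulated mean by $o\{(\rho w_i)^{1/2}\}$, uniformly over $i$ and the centers.

\smallskip
\emph{Step 2: fitted values.} Put $\widehat w_i=n^{-1}\sum_jk_{ij}$. Since $\rho\le w_i$, the first two rows give
\begin{equation}\label{eq:den}
\widehat w_i\ge cw_i,\qquad |\widehat w_i-\pi_\theta(U_i^\theta)|\le C(\rho w_i)^{1/2},\qquad \frac1n\sum_j\bar k_{ij}\le Cw_i.
\end{equation}
The third row then gives
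\begin{equation}\label{eq:fit}
|(S\bR)_i-M_\theta(U_i^\theta)|^2\le C\rho/w_i.
\end{equation}
At $\theta_0$, the quotient rule reads
\[
\widehat w_i(\dot S\bR)_i=\frac1n\sum_j\dot k_{ij}(R_j-m_i)-\{(S\bR)_i-m_i\}\frac1n\sum_j\dot k_{ij}.
\]
By the fourth row and \eqref{eq:env}--\eqref{eq:fit}, the right side is $\widehat w_i\bD_i+O\{h^{-1}(\rho w_i)^{1/2}\}$. Thus
\begin{equation}\label{eq:dfit}
h^2|(\dot S\bR)_i-\bD_i|^2\le C\rho/w_i.
\end{equation}
The supports of the $\pi_\theta$ lie in one bounded set, so $E(1/w_i)=\int\pi_\theta/(\pi_\theta+\rho)\le C$. Two more uses of \eqref{eq:bern}, with $(b,w)=(1/\rho,C)$ and $(b,w)=(C,C)$, give
\begin{equation}\label{eq:avg}
\frac1n\sum_i\frac1{w_i}\le C,\qquad
\Big|\frac1n\sum_i\big[\{R_i-M_\theta(U_i^\theta)\}^2-\varepsilon_i^2\big]-L(\theta)^2\Big|\le\rho^{1/2}.
\end{equation}
Summing \eqref{eq:fit} and \eqref{eq:dfit} over $i$ proves (c) for $\bR$. The noiseless outcome $M(U)$ satisfies the same assumptions with the same $M_\theta$, so (c) holds for $\bM$ too. The Cauchy--Schwarz inequality, \eqref{eq:fit} and \eqref{eq:avg} give (b) at the centers.

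\smallskip
\emph{Step 3: weights.} By \eqref{eq:den}, at each center $\sum_j\bar k_{ij}\le C\sum_jk_{ij}$ and $\sum_jk_{ij}\ge cn\rho$. Within a ball of the cover, $k_{ij}$ and $\bar k_{ij}$ change by $O(h^{-q-1}n^{-2})=o(\rho)$, so both inequalities persist on the balls. There, \eqref{eq:env} and the quotient rule give
\begin{equation}\label{eq:weights}
|\nabla^r_\theta S_{ij}|\le Ch^{-r}P_{ij}\quad(0\le r\le8),\qquad P_{ij}=\bar k_{ij}\Big/\sum_l\bar k_{il}.
\end{equation}
Since $\sum_jP_{ij}=1$ and $|R_j|\le C\log n$, it follows that $|\nabla^r\psi|\le Ch^{-r}\log^2n$. The case $r=8$ is (a). The case $r=1$ and the Lipschitz property of $L$ extend (b) from the centers to $\Theta$.

Finally, at $\theta_0$ we have $P_{ij}\le C/(nh^qw_i)\le C\rho/w_i$. Hence $P_{ii}+\sum_jP_{ij}^2\le C\rho/w_i$, and (d) follows from \eqref{eq:avg} and \eqref{eq:weights}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

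In the first two steps we work on the event of Lemma \ref{lem:kernel}.

\smallskip
\emph{Step 1: localization.} Since $\psi(\widehat\theta)\le\psi(\theta_0)$, Lemmas \ref{lem:pop} and \ref{lem:kernel}(b) give
\[
c|\widehat\theta-\theta_0|^2\le L(\widehat\theta)^2\le C\rho^{1/2}\le Ch^3.
\]
Thus $|\widehat\theta-\theta_0|\le h/2$. In particular $\widehat\theta$ is interior to $\Theta$, and $\nabla\psi(\widehat\theta)=0$.

\smallskip
\emph{Step 2: the Hessian.} Let $F(\theta)=\psi(\theta)-\widehat\sigma^2-\delta^\T\cI\delta$. The same two lemmas give $|F|\le Ch^3$ for $|\delta|\le h$. Fix $\theta$ with $|\delta|\le h/2$, and let $Q$ be the Taylor polynomial of degree seven of $y\mapsto F(\theta+h^{7/5}y)$ at $y=0$. By Lemma \ref{lem:kernel}(a),
\[
\sup_{|y|\le1}|Q(y)|\le Ch^3+C(h^{7/5})^8h^{-8}\log^2n=Ch^3+Ch^{16/5}\log^2n\le Ch^3.
\]
All norms on the polynomials of degree at most seven are equivalent, so every coefficient of $Q$ is $O(h^3)$. The quadratic coefficients give $h^{14/5}|\nabla^2F(\theta)|\le Ch^3$, that is,
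\begin{equation}\label{eq:hess}
\sup_{|\delta|\le h/2}|\nabla^2\psi(\theta)-2\cI|\le Ch^{1/5}.
\end{equation}

\smallskip
\emph{Step 3: the score.} Let $(\xi_i,\zeta_i)$, $i\le n$, be independent pairs of centered variables with variances at most $C$. For any fixed vector $\gamma$ and matrix $T$,
\begin{equation}\label{eq:bilinear}
E|\xi^\T(\gamma+T\zeta)|\le C\Big\{|\gamma|+\sum_i|T_{ii}|+\Big(\sum_{i,j}T_{ij}^2\Big)^{1/2}\Big\}.
\end{equation}
To see this, bound the diagonal terms $T_{ii}\xi_i\zeta_i$ in $L_1$, and bound $\xi^\T\gamma$ and the off-diagonal sum in $L_2$. For the latter, the variables $T_{ij}\xi_i\zeta_j+T_{ji}\xi_j\zeta_i$, $i<j$, are centered and uncorrelated.

At $\theta_0$, put $e_0=S\bR-\bM$ and $e_1=\dot S\bR-\bD$. Then
\[
-\frac n2\dot\psi(\theta_0)=(\be-e_0)^\T(\bD+e_1)=\be^\T\bD+\be^\T e_1-\bD^\T e_0-e_0^\T e_1.
\]
By Lemma \ref{lem:kernel}(c), the last term is $O_p(n\rho/h)=O_p(hn^{1/2})$. The two middle terms are
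\[
\be^\T e_1=\be^\T\{(\dot S\bM-\bD)+\dot S\be\},\qquad
\bD^\T e_0=\bD^\T\{(S\bM-\bM)+S\be\}.
\]
For the first, condition on all $(X_i,A_i)$. This fixes $\dot S$, $\bM$ and $\bD$, and leaves the $\varepsilon_i$ independent and centered. For the second, condition on all $U_i$. This fixes $S$ and $\bM$, and leaves the pairs $(\bD_i,\varepsilon_i)$ independent and centered. So \eqref{eq:bilinear} applies conditionally to both terms. By Lemma \ref{lem:kernel}(c) and (d), its right side is in both cases
\[
O_p\{(n\rho)^{1/2}/h+n\rho/h\}=O_p(n^{1/4}+hn^{1/2})=o_p(n^{1/2}).
\]
By the conditional Markov inequality, both terms are $o_p(n^{1/2})$. The coordinate was arbitrary, so
\begin{equation}\label{eq:score}
\nabla\psi(\theta_0)=-\frac2n\sum_{i=1}^nD_i\varepsilon_i+o_p(n^{-1/2}).
\end{equation}

\smallskip
\emph{Step 4: conclusion.} Integrating the Hessian along the segment from $\theta_0$ to $\widehat\theta$ and using \eqref{eq:hess}, we have with probability tending to one
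\[
0=\nabla\psi(\theta_0)+\{2\cI+O(h^{1/5})\}(\widehat\theta-\theta_0).
\]
The theorem follows from \eqref{eq:score} and the central limit theorem. \qed

\subsection{Proof of Proposition \ref{prop:direct}}

Take $p=2$, $d=1$, $B=(1,\theta)^\T$ and $\Theta=[-1,1]$. Let $X$ be uniform on the unit disc, $A$ uniform on $[0,1]$ and $\varepsilon$ standard normal, all independent. Put
\[
R=-\{A-f_{\text{opt}}(B_0^\T X)\}^2+\varepsilon,\qquad f_{\text{opt}}(z)=\tfrac12+\tfrac14z.
\]
The rule takes values in $[0,1]$ because $|B^\T X|\le\sqrt2$. Given $B^\T X=z$, the vector $X$ is uniform on a chord. Its first two conditional moments are therefore polynomials in $z$, and $E(R\mid B^\T X=z,A=a)$ is a polynomial in $(z,a)$, all with coefficients smooth in $\theta$. This gives the smoothness conditions, for $f_{\text{opt}}$ and for any other smooth rule. Moreover,
\[
\eta_0(x,B)=-\frac{(\theta-\theta_0)^2}{16}E(X_2^2\mid B^\T X=B^\T x),\qquad
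E\eta_0(X,B)=-\frac{(\theta-\theta_0)^2}{64}.
\]
So $\theta_0$ is the unique maximizer and $V_0=-1/32$. Also $\nabla_\theta\eta_0$ vanishes identically at $\theta_0$, so $\Sigma=0$.

The rest is the classical argument that superefficiency cannot hold on an interval \citep{lecam1953}. Let $P_t$ be the law of the sample when $\theta_0=t$, and put $g_n(t)=P_t(|\widetilde\theta-t|\ge n^{-1/2}/2)$. The regression functions at $t$ and $t'=t+n^{-1/2}$ differ by at most $n^{-1/2}/2$. The Kullback--Leibler divergence between $P_t$ and $P_{t'}$ is thus at most $1/8$, and by Pinsker's inequality their total variation distance is at most $1/4$. Since $\widetilde\theta$ cannot be at distance less than $n^{-1/2}/2$ from both points,
\[
g_n(t)+g_n(t+n^{-1/2})\ge3/4.
\]
Integrating over $t\in[0,1/2]$ gives $\int_0^1g_n\ge3/16$ for $n>4$. By dominated convergence, $g_n$ cannot tend to zero at every $t\in(0,1)$. The argument also covers estimators that use an independent random split of the sample. \qed

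\end{document}
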